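\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}

\title{Adaptive Data Analysis and Learning via Local Maximal Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An event that is unlikely when specified in advance can become likely when it is chosen after looking at the data. Esposito, Gastpar and Issa showed that a probability $\beta$ grows to at most $\beta e^{\Le}$, where $\Le$ is the maximal leakage of the selection rule. This quantity charges the rule for its behaviour on every possible dataset. We show that, for $n$ independent records, it suffices to measure the leakage on the datasets that differ from the observed one in about $\sqrt{n\log(1/\beta)/2}$ records, at the price of a factor $2$. More generally, we prove a bound for every radius, every algorithm and every event. It contains the original theorem as a limit, and it is asymptotically exact, constants included. The proof rests on an isoperimetric inequality of Gaussian form, with asymptotically optimal constant, for arbitrary product measures. For the generalization error we show that it even suffices to delete records, which sharpens the classical Vapnik--Chervonenkis inequality. We also obtain a Bonferroni correction that counts only the tests that could have been selected near the observed data.
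\end{abstract}

\section{Introduction}

Statistical guarantees are usually proved for a question that is fixed before the data are seen. In practice the data help to choose the question. The validity of a finding then depends on what the analyst would have done with other data~\cite{GL14}. Dwork et al.~\cite{DFH15a,DFH15b} controlled this effect through differential privacy, description length and max-information.

Esposito, Gastpar and Issa~\cite{EGI19} proposed to use maximal leakage~\cite{IWK20},
\[
\Le(X\to Y)=\log\sum_y\ \max_{x:P_X(x)>0}P(y|x).
\]
Their main theorem says that, if all fibers $E_y=\{x:(x,y)\in E\}$ of an event satisfy $P_X(E_y)\le\beta$, then
\begin{equation}\label{eq:egi}
\Prob(E)\le \beta\, e^{\Le(X\to Y)}.
\end{equation}
For a learner with an i.i.d.\ sample $S$ of size $n$, it follows that the generalization error exceeds $\eta$ with probability at most
\begin{equation}\label{eq:egigen}
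2\exp\big(\Le(S\to\A(S))-2n\eta^2\big).
\end{equation}
These bounds are useful because leakage can be bounded without knowing the data distribution, and because it composes adaptively. Their weakness is the maximum over all $x$. An algorithm pays for every output it might produce, however different from the actual data the required input would be.

In this paper we determine how far from the actual data one has to look. The answer is of order $\sqrt n$ records out of $n$.

\subsection{Overview of Results}

Let $\bX=(X_1,\dots,X_n)$ have independent coordinates, and let $B_r(x)$ be the set of datasets in its support that differ from $x$ in at most $r$ coordinates. The \emph{local maximal leakage} is
\[
\Le_r(\bX\to Y)=\log\E\sum_y\ \max_{x\in B_r(\bX)}P(y|x)\ \le\ \Le(\bX\to Y).
\]
With $\Phi$ the standard normal distribution function, put
\begin{equation}\label{eq:psi}
\nu_n=n+\log n+2,\qquad \Psi_r(a)=\Phi\Big(\Phi^{-1}(a)+\frac{2r}{\sqrt{\nu_n}}\Big).
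\end{equation}

\begin{theorem*}[Theorem~\ref{thm:main} below]
If all fibers of $E$ have probability at most $\beta\in(0,1)$, then for every integer $r\ge1$,
\[
\Prob(E)\le\beta+\frac{\beta(1-\beta)}{\Psi_r(\beta)-\beta}\big(e^{\Le_r(\bX\to Y)}-1\big).
\]
In particular, $\Prob(E)\le2\beta e^{\Le_r(\bX\to Y)}$ as soon as $r\ge\sqrt{\nu_n\log(1/\beta)/2}$.
\end{theorem*}

Letting $r\to\infty$ gives exactly~\eqref{eq:egi}, so the infimum over $r$ is never worse than~\eqref{eq:egi}. It can be better by an arbitrarily large factor (Example~\ref{ex:margin}). For fixed $\beta$, $\Le_r$ and $r/\sqrt n$, the bound, capped at $1$, converges to the true worst case as $n\to\infty$ (Theorem~\ref{thm:opt}).

For the generalization error, arbitrary replacements are not needed. Draw $n+r$ points, and let $\Le_r^-$ be the leakage measured only on the samples obtained by deleting $r$ of them.

\begin{theorem*}[Theorem~\ref{thm:del} below]
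For a loss with values in $[0,1]$ and every integer $1\le r\le2\eta n-1$, the generalization error is at least $\eta$ with probability at most $2e^{\Le_r^-}(1+\eta)^{-r}$.
\end{theorem*}

At the largest $r$, the exponent agrees with that of~\eqref{eq:egigen} to leading order in $\eta$. As a corollary, the Vapnik--Chervonenkis inequality holds with this exponent and with the growth function evaluated at only $(1+2\eta)n$ points.

We also give a post-selection correction that uses only the leakage around the dataset actually observed (Theorem~\ref{thm:test}). Finally, we show that localization is specific to maximal leakage: it fails for mutual information and for Sibson's information of every finite order.

\subsection{More Related Work}

Inequality~\eqref{eq:egi} was extended to Sibson's information and $f$-divergences in~\cite{EGI21}. Liu, Fan and G\"und\"uz~\cite{LFG26} tightened these extensions, and for maximal leakage they recover~\eqref{eq:egi}. Such bounds depend on the joint law. When that law is known, they can be sharper than any bound in terms of leakage, including ours. The works~\cite{IEG23,LSWG26} estimate $\Le$ for noisy or private algorithms and then apply~\eqref{eq:egigen}.

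Restricting an algorithm to subsets of a double sample goes back to algorithmic luckiness~\cite{HW02}. It underlies conditional mutual information~\cite{SZ20} and the conditional maximal leakage bounds of Hellstr\"om and Durisi~\cite{HD20}, which are the closest precedent for Theorem~\ref{thm:del}. The idea of correcting only for choices that were plausible given the data appears in Freund's self-bounding learners~\cite{F98} and in the locally simultaneous inference of Zrnic and Fithian~\cite{ZF24}. The latter is the closest precedent for Theorem~\ref{thm:test}.

Our proof of Theorem~\ref{thm:main} enlarges sets in Hamming distance, as in the blowing-up method of Ahlswede, G\'acs and K\"orner~\cite{AGK76}. The isoperimetric problem for the uniform cube was solved by Harper~\cite{H66}. For general product measures, sharp concentration exponents are given in~\cite{T95,ABS98}. Inequalities of Gaussian type for discrete gradients are given in~\cite{B97,BG99}. We need the Gaussian profile with the optimal constant, for all set sizes and all radii. We know of no reference for this, and prove it by an induction on coordinates in the style of~\cite{T95,B97}. The double counting behind Theorem~\ref{thm:del} is related to the sampling arguments of Clarkson and Shor~\cite{CS89} and of G\"artner and Welzl~\cite{GW01}.

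\subsection{Outline}

Section~\ref{sec:setting} defines the model and local leakage. Section~\ref{sec:gen} presents the main bounds and their optimality. Sections~\ref{sec:dp}--\ref{sec:maxinfo} treat differential privacy, hypothesis testing, mutual information and max-information. The longer proofs are in the appendices.

\section{Problem setting}\label{sec:setting}

\subsection{Adaptive Data Analysis}

As in~\cite{EGI19}, all sets are finite and logarithms are natural. A dataset $\bX=(X_1,\dots,X_n)\in\X^n$ has independent coordinates, which need not be identically distributed. We write $\mu$ for its law and $\Omega$ for its support, which is a product set. The case $n=1$ covers an arbitrary random variable. An algorithm $\A$ is a conditional distribution $P(y|x)$, and $Y=\A(\bX)$ is its output.

\begin{definition}
The adaptive composition of $\A_1,\dots,\A_m$ outputs $(Y_1,\dots,Y_m)$, where $Y_i=\A_i(\bX,Y_1,\dots,Y_{i-1})$ and each step uses fresh randomness.
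\end{definition}

\subsection{Local Maximal Leakage}

Let $d$ be the Hamming distance and $B_r(x)=\{x'\in\Omega:d(x,x')\le r\}$. For $A\subseteq\Omega$, let $A^r=\bigcup_{x\in A}B_r(x)$. Radii are nonnegative integers and may exceed $n$.

\begin{definition}
The leakage of $\A$ on a nonempty set $D$ of datasets, and the local maximal leakage at radius $r$, are
\[
\Le_\A(D)=\log\sum_{y\in\Y}\max_{x\in D}P(y|x),\qquad
\Le_r=\Le_r(\bX\to Y)=\log\E\, e^{\Le_\A(B_r(\bX))}.
\]
\end{definition}

For a deterministic algorithm, $e^{\Le_r}$ is the expected number of outputs that can be reached by changing at most $r$ records. Since $\Le_\A(D)$ is monotone in $D$,
\[
0=\Le_0\le\Le_1\le\dots\le\Le_n=\Le_{n+1}=\dots=\Le(\bX\to Y).
\]
Moreover $\Le_r\le\max_x\Le_\A(B_r(x))$. This remains true with balls taken in $\X^n$, so $\Le_r$ can be bounded without any knowledge of $\mu$.

The quantity $\Le_\A(D)$ is the maximal leakage for an input with support $D$. It therefore inherits the following two properties from~\cite{EGI19}; see Appendix~\ref{app:props}.

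\begin{lemma}[Post-processing and adaptive composition]\label{lem:comp}
Fix a nonempty set $D$.
\begin{enumerate}
\item $\Le_{\mathcal B\circ\A}(D)\le\Le_\A(D)$ for every algorithm $\mathcal B$ applied to the output of $\A$.
\item If $\Le_{\A_i(\cdot,y_1,\dots,y_{i-1})}(D)\le k_i$ for all $i$ and all $y_1,\dots,y_{i-1}$, then the adaptive composition has leakage at most $\sum_ik_i$ on $D$.
\end{enumerate}
\end{lemma}

Thus bounds that hold on every ball of radius $r$ add up under adaptive composition.

\section{Main Results}

\subsection{Low Local Leakage implies low generalization error}\label{sec:gen}

Recall $\nu_n$ and $\Psi_r$ from~\eqref{eq:psi}, with $\Psi_r(0)=0$ and $\Psi_r(1)=1$. Put $\kappa_r(a)=a/\Psi_r(a)$ for $a>0$, and $\kappa_r(0)=0$.

\begin{theorem}\label{thm:main}
Let $\bX$ have independent coordinates, let $Y=\A(\bX)$, and let $\beta\in(0,1)$. Let $E\subseteq\Omega\times\Y$ satisfy $\mu(E_y)\le\beta$ for all $y$. Then, for every $r\ge1$,
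\begin{equation}\label{eq:main}
\Prob(E)\le\beta+\frac{\beta(1-\beta)}{\Psi_r(\beta)-\beta}\big(e^{\Le_r}-1\big).
\end{equation}
Moreover, for every $r\ge0$,
\begin{equation}\label{eq:simple}
\Prob(E)\le\sum_y\kappa_r\big(\mu(E_y)\big)\,\E\max_{x\in B_r(\bX)}P(y|x)\le\frac{\beta\, e^{\Le_r}}{\Psi_r(\beta)}.
\end{equation}
In particular, $\Prob(E)\le2\beta e^{\Le_r}$ whenever $r\ge\sqrt{\nu_n\log(1/\beta)/2}$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. As $r\to\infty$, inequality~\eqref{eq:main} becomes~\eqref{eq:egi}, and the first inequality in~\eqref{eq:simple} becomes its fiberwise form in~\cite[Corollary~5]{LFG26}.

\begin{example}\label{ex:margin}
Let the records have full support in $\{0,1\}^M$, with $M\ge2$, and let $2r<n$. The algorithm reports the feature with the largest empirical mean if it leads all others by more than $2r/n$. Otherwise it abstains. Within a ball of radius $r$, the difference of two means varies by at most $4r/n$, so the ball cannot contain two different winners. Hence $\Le_r\le\log2$, whereas $\Le(\bX\to Y)=\log(M+1)$. For $r\ge\sqrt{\nu_n\log(1/\beta)/2}$, Theorem~\ref{thm:main} gives $4\beta$ for every $M$, while~\eqref{eq:egi} gives $(M+1)\beta$. The algorithm is not $\epsilon$-differentially private for any $\epsilon$.
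\end{example}

The next result, also proved in Appendix~\ref{app:proofs}, shows that~\eqref{eq:main} is asymptotically exact.

\begin{theorem}\label{thm:opt}
Fix $\beta\in(0,1)$ and $L>0$, and let $r_n\ge1$. Let $W_n$ be the supremum of $\Prob(E)$ over all product laws of $n$ records, all algorithms with $\Le_{r_n}\le L$, and all events whose fibers have probability at most $\beta$. If $2r_n/\sqrt n\to s\in(0,\infty)$, then
\[
\lim_{n\to\infty}W_n=\min\Big\{1,\ \beta+\frac{\beta(1-\beta)}{\Phi(\Phi^{-1}(\beta)+s)-\beta}\,(e^L-1)\Big\}.
\]
If $r_n=o(\sqrt n)$, then $W_n\to1$. Both statements remain true if the leakage is required to be at most $L$ on every ball of radius $r_n$.
\end{theorem}

The limit equals $1$ when $e^L=\Phi(\Phi^{-1}(\beta)+s)/\beta$. A bound $\Prob(E)\le C\beta e^{\Le_r}$ with a fixed $C$ therefore requires $\Phi(\Phi^{-1}(\beta)+s)\ge1/C$. As $\beta\to0$, this means $s\ge(1-o(1))\sqrt{2\log(1/\beta)}$. So the radius in the last claim of Theorem~\ref{thm:main} has the optimal leading constant.

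Independence cannot simply be dropped. If $\bX$ is uniform on a code $\mathcal C$ of minimum distance greater than $2r$, and $Y$ is the nearest codeword, then $\Le_r=0$. Yet the event $\{x=y\}$ has probability $1$, and its fibers have probability $1/|\mathcal C|$.

\medskip
We now turn to learning. Let $S=(Z_1,\dots,Z_n)\sim\Pc^n$, let $H=\A(S)\in\mathcal H$, and let $\ell(h,z)\in[0,1]$ be a loss. Write $L_\Pc(h)=\E\,\ell(h,Z_1)$ and $L_S(h)=\frac1n\sum_i\ell(h,Z_i)$.

\begin{corollary}\label{cor:gen}
For all $\eta>0$ and $r\ge0$,
\[
\Prob\big(|L_\Pc(H)-L_S(H)|\ge\eta\big)\le\frac{2\exp\big(\Le_r(S\to H)-2n\eta^2\big)}{\Phi\big(2r/\sqrt{\nu_n}-2\eta\sqrt n\big)}.
\]
\end{corollary}

\begin{proof}
By Hoeffding's inequality we may take $\beta=2e^{-2n\eta^2}$. The claim is trivial if $\beta\ge1$. Otherwise $\Phi^{-1}(\beta)\ge-2\eta\sqrt n$ by~\eqref{eq:gausstail}, and~\eqref{eq:simple} applies.
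\end{proof}

The denominator is at least $1/2$ once $r\ge\eta\sqrt{n\nu_n}\approx\eta n$, and the limit $r\to\infty$ is~\eqref{eq:egigen}. For this particular event we can also avoid maximizing over the values of the replaced records.

\begin{definition}
For a sequence $z$ of length $n+r$, let $D(z)$ be the set of its subsequences of length $n$. The \emph{deletion leakage} is
\[
\Le_r^-=\log\E\,e^{\Le_\A(D(\mathbf Z))},\qquad \mathbf Z\sim\Pc^{n+r}.
\]
\end{definition}

Always $\Le_r^-\le\Le(S\to H)$, and Lemma~\ref{lem:comp} applies to the sets $D(z)$. If $\A$ ignores the order of its input, then $\Le_r^-\le\Le_r$, because every member of $D(z)$ can be reordered to lie in $B_r(z_1,\dots,z_n)$.

\begin{theorem}\label{thm:del}
For every $\eta\in(0,1]$ and every integer $r$ with $1\le r\le2\eta n-1$,
\[
\Prob\big(L_\Pc(H)-L_S(H)\ge\eta\big)\le e^{\Le_r^-}(1+\eta)^{-r}.
\]
The same bound holds for $L_S(H)-L_\Pc(H)$.
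\end{theorem}

\begin{proof}
Fix $h$, and put $p=L_\Pc(h)$ and $k=n(p-\eta)$. If $k<0$, then $h$ contributes nothing to the event, so assume $0\le k\le n$. For a sample $s$ of length $n$, let
\[
F_0(s)=P(h|s)\,\one\Big\{\sum_i\ell(h,s_i)\le k\Big\}.
\]
For $z$ of length $n+j$, let $F_j(z)$ be the maximum of $F_0$ over the subsequences of $z$ of length $n$.

Let $j\ge1$, and let $z_{-i}$ be $z$ without its $i$th entry. Then $F_{j-1}(z_{-i})\le F_j(z)$. Also, $F_j(z)>0$ implies $\sum_i\ell(h,z_i)\le k+j$. Hence
\[
\sum_{i=1}^{n+j}\ell(h,z_i)\,F_{j-1}(z_{-i})\le(k+j)\,F_j(z).
\]
Take expectations under $\Pc^{n+j}$. The two factors in each term on the left are independent, so $(n+j)\,p\,\E F_{j-1}\le(k+j)\,\E F_j$. Iterating,
\[
\E F_0\le\E F_r\cdot\exp\sum_{j=1}^r\gamma(j),\qquad\gamma(t)=\log\frac{k+t}{(n+t)p}.
\]
Since $k\le n$, the function $\gamma$ is nondecreasing and concave on $(0,\infty)$. Therefore
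\[
\sum_{j=1}^r\gamma(j)\le r\,\gamma\Big(\frac{r+1}2\Big)\le r\,\gamma(\eta n)=-r\log(1+\eta).
\]
Now sum over $h$. The terms $\E F_0$ add up to the probability in question, and the terms $\E F_r$ add up to at most $e^{\Le_r^-}$. For the other sign, replace $\ell$ by $1-\ell$.
\end{proof}

For $r=\lfloor2\eta n\rfloor-1$ we have $(1+\eta)^{-r}\le(1+\eta)^2\exp(-2n\eta^2+n\eta^3)$. By comparison, the conditional leakage argument of~\cite{HD20} uses $n$ extra points and has exponent at best $n\eta^2/2$ for the gap between training and test error. Treating our $r$ extra points as a test set would give an exponent of order $r\eta^2$, whereas Theorem~\ref{thm:del} gives $r\eta$. The next example shows that this rate is the right one.

\begin{example}
Let $\Pc$ be uniform on $M$ points. Let $\A$ output the entries of $S$ at $m<n$ uniformly chosen positions, and let $\ell(h,z)=\one\{z\notin h\}$. Then $L_\Pc(H)-L_S(H)\ge m/n-m/M$ always. Given $\mathbf Z$, the output is a function of the chosen positions in $\mathbf Z$, so
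\[
e^{\Le_r^-}\le\binom{n+r}{m}\Big/\binom nm=\prod_{j=1}^r\frac{n+j}{n+j-m}\le\Big(1-\frac mn\Big)^{-r}.
\]
Letting $M\to\infty$ shows that the base $1+\eta$ is optimal to first order in $\eta$, for every $r$.
\end{example}

For the $0$-$1$ loss, let $\Pi(m)$ be the largest number of distinct loss vectors that $\mathcal H$ induces on $m$ points.

\begin{corollary}\label{cor:vc}
For $1/n\le\eta\le1$ and $r=\lfloor2\eta n\rfloor-1$,
\[
\Prob\Big(\max_{h\in\mathcal H}|L_\Pc(h)-L_S(h)|\ge\eta\Big)\le2\,\Pi(n+r)\,(1+\eta)^{-r}.
\]
\end{corollary}

\begin{proof}
Let $\A$ maximize $L_\Pc(h)-L_S(h)$, breaking ties by a fixed order. If two hypotheses have the same loss vector on $z$, then the same one of them is preferred on every $s\in D(z)$. Hence $e^{\Le_r^-}\le\Pi(n+r)$. Apply Theorem~\ref{thm:del}, and repeat for the other sign.
\end{proof}

The classical bounds of this form are Vapnik's $4\Pi(2n)e^{-n(\eta-1/n)^2}$~\cite{V98} and Devroye's $4e^{4\eta+4\eta^2}\Pi(n^2)e^{-2n\eta^2}$~\cite{D82}. For small $\eta$, Corollary~\ref{cor:vc} has the leading exponent of the second and uses fewer points than the first. Chaining gives better asymptotic orders for classes of finite VC dimension, but with large or unspecified constants~\cite{T94}.

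\subsection{Local Leakage and Differential Privacy}\label{sec:dp}

If $\A$ is $\epsilon$-differentially private, then $P(y|x')\le e^{\epsilon r}P(y|x)$ for $x'\in B_r(x)$. So $\Le_\A(B_r(x))\le\epsilon r$, where~\cite{EGI19} has to use $\epsilon n$.

\begin{corollary}\label{cor:dp}
Consider an adaptive composition, in any order, of differentially private steps whose parameters sum to $\epsilon$ and of steps whose maximal leakage bounds sum to $L$. If all fibers of $E$ have probability at most $\Phi(-z)$, where $z\ge\epsilon\sqrt{\nu_n}/2$, then
\[
\Prob(E)\le\exp\Big(L-\frac12\Big(z-\frac{\epsilon\sqrt{\nu_n}}2\Big)^2+\frac1{2\nu_n}\Big).
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:comp} gives $\Le_r\le L+\epsilon r$. Put $s=2r/\sqrt{\nu_n}$ and $u=z-\epsilon\sqrt{\nu_n}/2$. By~\eqref{eq:simple} and Lemma~\ref{lem:psi}, $\Prob(E)\le\exp(L-us+s^2/2)$. Choose $r\ge0$ with $|s-u|\le1/\sqrt{\nu_n}$.
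\end{proof}

For the generalization error with fixed $\eta$, $\epsilon$ and $L$, this decays exponentially in $n$ whenever $\epsilon<4\eta$. The leakage argument of~\cite{EGI19} requires $\epsilon<2\eta^2$. For $L=0$ the rate is known: the threshold $z^2/2\approx n\epsilon^2/8$ is the leading term in the max-information bound of Lampert, Cairney-Leeming and Zakerinia~\cite{LCZ26}. Here it follows from a bound on leakage alone.

\subsection{Post-selection Hypothesis Testing}\label{sec:test}

Let $Y=\A(\bX)$ select a hypothesis. Let $\Y_0\subseteq\Y$ be the set of true null hypotheses. Each $y$ has a $p$-value $p_y:\Omega\to[0,1]$, and $\mu(p_y\le u)\le u$ for all $u\in[0,1]$ and $y\in\Y_0$. By~\eqref{eq:simple}, testing at level $\sigma$ gives a false discovery with probability at most $\kappa_r(\sigma)e^{\Le_r}$. If the radius is doubled, the correction may even be computed from the observed dataset.

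\begin{theorem}\label{thm:test}
Fix $r$ in advance, and define
\[
\tilde p=2\,\kappa_r\big(p_Y(\bX)\big)\,e^{\Le_\A(B_{2r}(\bX))}.
\]
Then $\Prob(Y\in\Y_0\text{ and }\tilde p\le\delta)\le\delta$ for every $\delta\in(0,1)$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. For a deterministic rule, let $N$ be the number of hypotheses that can be selected after changing at most $2r$ of the observed records. The theorem allows rejection whenever
\[
p_Y(\bX)\le\frac{\delta}{4N}\qquad\text{and}\qquad \log\frac{4N}\delta\le\frac{2r^2}{\nu_n},
\]
since the second condition gives $\Psi_r(\delta/4N)\ge1/2$.

For instance, suppose that we select the largest of $M$ empirical means of $[0,1]$-valued features. Then $N$ is at most the number of means within $4r/n$ of the largest, and $M$ plays no further role. In~\cite{ZF24}, the plausible candidates are found through a simultaneous confidence region for all $M$ means, whose width in general grows like $\sqrt{\log M/n}$.

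\subsection{Local Leakage and Mutual Information}

Maximal leakage is the case $\alpha=\infty$ of Sibson's information $I_\alpha$, and mutual information is the case $\alpha=1$. Inequality~\eqref{eq:egi} has analogues at all these orders~\cite{EGI21}. Theorem~\ref{thm:main} does not.

\begin{example}
Fix $K>0$ and $1\le\alpha<\infty$, and let $n\to\infty$. Let $\bX$ be uniform on $\{-1,1\}^n$. Independently for each $i$, let $Y_i=X_i$ with probability $(1+K/\sqrt n)/2$, and $Y_i=-X_i$ otherwise. R\'enyi divergence is additive over coordinates, so
\[
D_\alpha\big(P(\cdot|x')\,\|\,P(\cdot|x)\big)=O(r/n)\qquad\text{for all }x'\in B_r(x).
\]
Thus, if $r=o(n)$, then $I_\alpha\to0$ uniformly over all input distributions supported on a ball of radius $r$. However, let $E=\{\sum_ix_iy_i\ge K\sqrt n/2\}$. Hoeffding's inequality gives $\mu(E_y)\le e^{-K^2/8}$ and $\Prob(E)\ge1-e^{-K^2/8}$, and $K$ is arbitrary.
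\end{example}

\subsection{Local Leakage and Max Information}\label{sec:maxinfo}

It is shown in~\cite{EGI19} that $I_\infty^\delta(\bX;Y)\le\Le(\bX\to Y)+\log(1/\delta)$. This bound also localizes.

\begin{corollary}
Let $\delta\in(0,1)$ and $k=L+\log(2/\delta)$. If $\Le_r\le L$ for some $r\ge\sqrt{\nu_nk/2}$, then $I_\infty^\delta(\bX;Y)\le k$.
\end{corollary}

\begin{proof}
Let $E=\{(x,y):P(y|x)>e^kP_Y(y)\}$. Markov's inequality gives $\mu(E_y)\le e^{-k}$, so $\Prob(E)\le2e^{L-k}=\delta$ by Theorem~\ref{thm:main}. Outside $E$, the joint law is at most $e^k$ times the product of the marginals.
\end{proof}

\appendix

\section{Definitions and Tools}

An algorithm is $\epsilon$-differentially private if $P(y|x')\le e^\epsilon P(y|x)$ for all $y$ whenever $d(x,x')=1$. We write $I_\infty^\delta(\bX;Y)\le k$ if $\Prob(O)\le e^k(\mu\times P_Y)(O)+\delta$ for every event $O$. Sibson's information is $I_\alpha(X;Y)=\min_QD_\alpha(P_{XY}\|P_X\times Q)$, where $D_\alpha$ is the R\'enyi divergence.

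Hoeffding's lemma~\cite{H63} states that, if $U$ takes values in an interval of length $c$, then $\E e^{wU}\le\exp(w\E U+w^2c^2/8)$ for all real $w$. It implies Hoeffding's inequality: an average of $n$ independent such variables exceeds its mean by at least $\eta$ with probability at most $e^{-2n\eta^2/c^2}$. We write $\varphi=\Phi'$, and use the standard bound
\begin{equation}\label{eq:gausstail}
\Phi(-z)\le e^{-z^2/2}\qquad(z\ge0).
\end{equation}

\begin{lemma}\label{lem:psi}
The function $\Psi_r$ is increasing and concave on $[0,1]$, and $\kappa_r$ is nondecreasing. With $s=2r/\sqrt{\nu_n}$, we have $\kappa_r(\Phi(-z))\le e^{-sz+s^2/2}$ for all real $z$.
\end{lemma}

\begin{proof}
The function $\Psi_r$ is continuous, and $\Psi_r'(a)=\exp(-s\Phi^{-1}(a)-s^2/2)$ is positive and nonincreasing. Concavity and $\Psi_r(0)=0$ imply that $\Psi_r(a)/a$ is nonincreasing and at least $\Psi_r'(a)$.
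\end{proof}

The next lemma is a one-dimensional instance of the Bakry--Ledoux comparison for strongly log-concave measures~\cite{BL96}. We give a direct proof.

\begin{lemma}\label{lem:onedim}
Let $U$ take finitely many values, all in an interval of length $c<2$. Put $\tau=\sqrt{1-c^2/4}$. Then $g(t)=\Phi^{-1}(\E\,\Phi(U+t))$ satisfies $g'(t)\ge\tau$ for all $t$.
\end{lemma}

\begin{proof}
By translating $U$, it suffices to treat $t=0$. Put $m=g(0)$ and $\rho=\E\varphi(U)$, so that $g'(0)=\rho/\varphi(m)$. Let $\tilde\E$ denote expectation under the law of $U$ reweighted by $\varphi(U)/\rho$, and let $b=\tilde\E U/\tau$. By Hoeffding's lemma, for every real $w$,
\[
\E\varphi(U+w)=\rho\,e^{-w^2/2}\,\tilde\E e^{-wU}\le\rho\,e^{-b\tau w-\tau^2w^2/2}=\rho\,\frac{\varphi(b+\tau w)}{\varphi(b)}.
\]
Let $R=\Phi/\varphi$. Integrating over $w<0$ and over $w>0$ gives, respectively,
\[
\Phi(m)\le\frac\rho\tau R(b),\qquad\Phi(-m)\le\frac\rho\tau R(-b).
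\]
The function $R(x)=\int_0^\infty e^{xw-w^2/2}\,dw$ is increasing. If $b\le m$, use $R(b)\le R(m)$ in the first inequality. If $b>m$, use $R(-b)\le R(-m)$ in the second. In both cases $\rho\ge\tau\varphi(m)$.
\end{proof}

\begin{theorem}[Isoperimetry for product measures]\label{thm:iso}
For every product measure $\mu$ with $n$ factors, every subset $A$ of its support $\Omega$, and every integer $r\ge0$,
\[
\mu(A^r)\ge\Phi\Big(\Phi^{-1}(\mu(A))+\frac{2r}{\sqrt{n+\log n+2}}\Big)=\Psi_r(\mu(A)).
\]
\end{theorem}

\begin{proof}
The case $r=0$ is trivial. Since $(A^r)^1\subseteq A^{r+1}$ and $\Psi_1\circ\Psi_r=\Psi_{r+1}$, it suffices to treat $r=1$. We use induction on $n$. For $n=1$, every nonempty $A$ has $A^1=\Omega$.

Assume the claim for $n$ factors, and put $c=2/\sqrt{\nu_n}<2$. Let $\mu$ have $n+1$ factors, and let $\mu'$ be the product of the first $n$. For each value $z$ of the last coordinate, let $A_z=\{x:(x,z)\in A\}$, and put
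\[
u(z)=\Phi^{-1}(\mu'(A_z))\in[-\infty,\infty],\qquad u^*=\max_zu(z).
\]
If $u^*=-\infty$, then $A$ is empty. If $u^*=\infty$, then $A^1=\Omega$. So assume that $u^*$ is finite, and define
\[
U(z)=\max\{u(z),\,u^*-c\}\in[u^*-c,\,u^*].
\]
The section $(A^1)_z$ contains $(A_z)^1$, whose measure is at least $\Phi(u(z)+c)$ by induction. It also contains $A_{z'}$ for every $z'$, so its measure is at least $\Phi(u^*)$. Together these give $\mu'((A^1)_z)\ge\Phi(U(z)+c)$. Averaging over $z$,
\[
\mu(A^1)\ge\E\,\Phi(U+c),\qquad\mu(A)\le\E\,\Phi(U).
\]
By Lemma~\ref{lem:onedim},
\[
\Phi^{-1}(\mu(A^1))-\Phi^{-1}(\mu(A))\ge c\sqrt{1-c^2/4}=2\Big(\nu_n+1+\frac1{\nu_n-1}\Big)^{-1/2}.
\]
Finally, $1/(\nu_n-1)\le1/(n+1)\le\log(1+1/n)$. So the right-hand side is at least $2/\sqrt{\nu_{n+1}}$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:opt} and~\ref{thm:test}}\label{app:proofs}

Throughout, $M_y(x)=\max_{x'\in B_r(x)}P(y|x')$.

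\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $t\ge0$, let $A_{y,t}=\{x\in\Omega:P(y|x)>t\}$. Then $\{M_y>t\}=A_{y,t}^r$. Therefore
\begin{equation}\label{eq:layers}
\begin{gathered}
\sum_y\int_0^\infty\mu(A_{y,t})\,dt=1,\qquad
\sum_y\int_0^\infty\mu(A_{y,t}\cap E_y)\,dt=\Prob(E),\\
\int_0^\infty\mu(A_{y,t}^r)\,dt=\E M_y(\bX),\qquad\sum_y\E M_y(\bX)=e^{\Le_r}.
\end{gathered}
\end{equation}
Fix $y$ and $t$, and write $A=A_{y,t}$ and $a=\mu(A)$. For $r\ge1$, the function $a\mapsto\Psi_r(a)-a$ is concave, vanishes at $0$ and $1$, and is positive at $\beta$. Hence
\[
\frac{\Psi_r(a)-a}{\Psi_r(\beta)-\beta}\ge\min\Big\{\frac a\beta,\frac{1-a}{1-\beta}\Big\}=\frac{\min\{a,\beta\}-a\beta}{\beta(1-\beta)}.
\]
We have $\mu(A\cap E_y)\le\min\{a,\beta\}$, and $\Psi_r(a)\le\mu(A^r)$ by Theorem~\ref{thm:iso}. So
\[
\mu(A\cap E_y)\le\beta\mu(A)+\frac{\beta(1-\beta)}{\Psi_r(\beta)-\beta}\big(\mu(A^r)-\mu(A)\big).
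\]
Integrating over $t$, summing over $y$ and using~\eqref{eq:layers} proves~\eqref{eq:main}.

For~\eqref{eq:simple}, let $r\ge0$ and $a'=\mu(A\cap E_y)$. Both $\kappa_r$ and $\Psi_r$ are nondecreasing, so
\[
a'=\kappa_r(a')\,\Psi_r(a')\le\kappa_r(\mu(E_y))\,\Psi_r(a)\le\kappa_r(\mu(E_y))\,\mu(A^r).
\]
Integrate and sum again, and then use $\kappa_r(\mu(E_y))\le\kappa_r(\beta)$.

Finally, if $r\ge\sqrt{\nu_n\log(1/\beta)/2}$, then $\Phi(-2r/\sqrt{\nu_n})\le\beta$ by~\eqref{eq:gausstail}. Hence $\Psi_r(\beta)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The upper bound follows from~\eqref{eq:main}, since $\nu_n/n\to1$.

For the lower bound, let $\bX$ be uniform on $\{0,1\}^n$, and let $F$ be the distribution function of $\mathrm{Bin}(n,1/2)$. For large $n$, let $k$ be the largest integer with $F(k)\le\beta$. Put $b=F(k)>0$ and $b^+=F(k+r_n)>b$. For $p\in[b,1]$, define an algorithm with outputs in $\{0,1\}^n$ by
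\[
P(y|x)=\begin{cases}2^{-n}\,p/b,&d(x,y)\le k,\\ 2^{-n}\,(1-p)/(1-b),&d(x,y)>k.\end{cases}
\]
The event $E=\{d(x,y)\le k\}$ has fibers of probability $b$, and $\Prob(E)=p$. The first value above is at least the second, and the first case occurs somewhere in $B_{r_n}(x)$ exactly when $d(x,y)\le k+r_n$. Thus, for every $x$,
\[
e^{\Le_\A(B_{r_n}(x))}=b^+\,\frac pb+(1-b^+)\,\frac{1-p}{1-b}=1+\frac{(b^+-b)(p-b)}{b(1-b)}.
\]
This is at most $e^L$ for
\[
p=\min\Big\{1,\ b+\frac{b(1-b)}{b^+-b}(e^L-1)\Big\}.
\]
By the central limit theorem, $b\to\beta$ and $b^+\to\Phi(\Phi^{-1}(\beta)+s)$, which gives the stated limit. If $r_n=o(\sqrt n)$, then $b^+-b\to0$, so $p=1$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Write $\lambda_j(x)=e^{\Le_\A(B_j(x))}$. For $y\in\Y_0$ and $t\ge0$, let
\[
A_{y,t}=\big\{x\in\Omega:\ P(y|x)>t,\ \ 2\kappa_r(p_y(x))\,\lambda_{2r}(x)\le\delta\big\}.
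\]
The probability to be bounded is $\sum_{y\in\Y_0}\int_0^\infty\mu(A_{y,t})\,dt$. We claim that
\begin{equation}\label{eq:claim}
\mu(A_{y,t})\le\delta\,\E\,\frac{\one\{M_y(\bX)>t\}}{\lambda_r(\bX)}.
\end{equation}
Let $a=\mu(A_{y,t})$, which we may assume is positive. Since $p_y$ is a valid $p$-value, the set $G=\{x\in A_{y,t}:p_y(x)>a/2\}$ has measure at least $a/2$.

Let $x'\in G^r$, and choose $x\in G$ with $d(x,x')\le r$. Then $M_y(x')>t$. Also $B_r(x')\subseteq B_{2r}(x)$, so
\[
\lambda_r(x')\le\lambda_{2r}(x)\le\frac{\delta}{2\kappa_r(a/2)}.
\]
By Theorem~\ref{thm:iso}, the right-hand side of~\eqref{eq:claim} is therefore at least
\[
2\kappa_r(a/2)\,\mu(G^r)\ge2\kappa_r(a/2)\,\Psi_r(a/2)=a.
\]
This proves~\eqref{eq:claim}. Integrate it over $t$ and sum over $y\in\Y_0$. Since $\sum_{y\in\Y}M_y=\lambda_r$, the total is at most $\delta$.
\end{proof}

\section{Local Maximal Leakage properties}\label{app:props}

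\begin{proof}[Proof of Lemma~\ref{lem:comp}]
If $\mathcal B$ has kernel $Q$, then
\[
\sum_{y'}\max_{x\in D}\sum_yQ(y'|y)P(y|x)\le\sum_y\sum_{y'}Q(y'|y)\max_{x\in D}P(y|x)=e^{\Le_\A(D)}.
\]
For the composition, let $P_i$ be the kernel of $\A_i$. Then
\[
\sum_{y_1,\dots,y_m}\max_{x\in D}\prod_{i=1}^mP_i(y_i|x,y_1,\dots,y_{i-1})\le\sum_{y_1,\dots,y_m}\prod_{i=1}^m\max_{x\in D}P_i(y_i|x,y_1,\dots,y_{i-1}).
\]
Summing over $y_m,y_{m-1},\dots,y_1$, in that order, bounds the right-hand side by $\prod_ie^{k_i}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AGK76} R.~Ahlswede, P.~G\'acs and J.~K\"orner. Bounds on conditional probabilities with applications in multi-user communication. \emph{Z. Wahrsch. Verw. Gebiete}, 34, 1976.

\bibitem{ABS98} N.~Alon, R.~Boppana and J.~Spencer. An asymptotic isoperimetric inequality. \emph{Geom. Funct. Anal.}, 8, 1998.

\bibitem{BL96} D.~Bakry and M.~Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.}, 123, 1996.

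\bibitem{B97} S.~G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Ann. Probab.}, 25, 1997.

\bibitem{BG99} S.~G. Bobkov and F.~G\"otze. Discrete isoperimetric and Poincar\'e-type inequalities. \emph{Probab. Theory Related Fields}, 114, 1999.

\bibitem{CS89} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.

\bibitem{D82} L.~Devroye. Bounds for the uniform deviation of empirical measures. \emph{J. Multivariate Anal.}, 12, 1982.

\bibitem{DFH15a} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.

\bibitem{DFH15b} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NeurIPS}, 2015.

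\bibitem{EGI19} A.~R. Esposito, M.~Gastpar and I.~Issa. A new approach to adaptive data analysis and learning via maximal leakage. arXiv:1903.01777, 2019.

\bibitem{EGI21} A.~R. Esposito, M.~Gastpar and I.~Issa. Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage. \emph{IEEE Trans. Inf. Theory}, 67, 2021.

\bibitem{F98} Y.~Freund. Self bounding learning algorithms. In \emph{COLT}, 1998.

\bibitem{GW01} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.}, 25, 2001.

\bibitem{GL14} A.~Gelman and E.~Loken. The statistical crisis in science. \emph{American Scientist}, 102, 2014.

\bibitem{H66} L.~H. Harper. Optimal numberings and isoperimetric problems on graphs. \emph{J. Combin. Theory}, 1, 1966.

\bibitem{HD20} F.~Hellstr\"om and G.~Durisi. Generalization bounds via information density and conditional information density. arXiv:2005.08044, 2020.

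\bibitem{HW02} R.~Herbrich and R.~C. Williamson. Algorithmic luckiness. \emph{J. Mach. Learn. Res.}, 3, 2002.

\bibitem{H63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem{IEG23} I.~Issa, A.~R. Esposito and M.~Gastpar. Generalization error bounds for noisy, iterative algorithms via maximal leakage. In \emph{COLT}, 2023.

\bibitem{IWK20} I.~Issa, A.~B. Wagner and S.~Kamath. An operational approach to information leakage. \emph{IEEE Trans. Inf. Theory}, 66, 2020.

\bibitem{LCZ26} C.~H. Lampert, M.~Cairney-Leeming and H.~Zakerinia. From privacy to generalization: linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222, 2026.

\bibitem{LFG26} Y.~Liu, Y.~Fan and D.~G\"und\"uz. Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities. arXiv:2602.07999, 2026.

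\bibitem{LSWG26} Y.~Liu, C.~H.~M. Shiu, L.~Wang and D.~G\"und\"uz. On the generalization error of differentially private algorithms via typicality. arXiv:2601.08386, 2026.

\bibitem{SZ20} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. In \emph{COLT}, 2020.

\bibitem{T94} M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.}, 22, 1994.

\bibitem{T95} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81, 1995.

\bibitem{V98} V.~N. Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

\bibitem{ZF24} T.~Zrnic and W.~Fithian. Locally simultaneous inference. \emph{Ann. Statist.}, 52, 2024.

\end{thebibliography}

\end{document}
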